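# Joint Linear Trend Recovery Using Weakly Convex Regularization: How Much Concavity Is Needed

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous piecewise linear trend on $[0,1]$ is observed at $n$ equally spaced points in Gaussian noise of fixed variance. Its kinks are separated, its coefficients are bounded, and its slope changes are bounded away from zero. We consider least squares with an arbitrary data-independent penalty of concavity at most $\rho\le1/2$, where $\rho=0$ means a convex penalty. We determine, up to constant factors, every combination of concavity, estimation error and Hausdorff error of the fitted kinks that can be attained uniformly at a fixed confidence level.

The parametric rate for the mean is attainable if and only if $\rho\gtrsim n^{-1/3}$. The parametric rate for both the mean and the kinks is attainable if and only if $\rho\gtrsim n^{-1/4}$. A convex penalty can locate kinks at the optimal rate for every sign pattern, but its best mean squared error is then of order $n^{-1/2}$. For jumps, the optimal rates require concavity bounded away from zero. For splines of degree two or more, they require none. The optimal penalties are explicit and depend on the noise level and on the bounds defining the class.

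**Keywords:** Change point, Convex regularization, Hausdorff distance, Linear trend filtering, Weakly convex penalty.

## 1 Introduction

A piecewise linear trend fitted to a time series is usually read in two ways. Its values estimate the mean, and its kinks date the changes in growth. Both readings matter in economics and climate research, and much of the appeal of penalized least squares is that one convex program supplies both. This paper determines how accurate the two can be at the same time.

### 1.1 Model assumptions and some background

Consider the model

$$\text{(I)}\qquad y_t=f^0(t/n)+\sigma z_t,\qquad 1\le t\le n,$$

where $f^0$ has the form

$$\text{(II)}\qquad f(x)=\sum_{i<k}c_ix^i+\sum_{j=1}^J\beta_j\phi_{\tau_j}(x),\qquad \phi_\tau(x)=(x-\tau)^{k-1}1\{x>\tau\}.$$

Our main case is $k=2$, a joint linear trend with kinks $\tau_j$. The case $k=1$ gives jumps, and $k\ge3$ gives smoother splines. In all cases we call the $\tau_j$ knots. With $\|v\|^2=n^{-1}\sum_tv_t^2$, a penalty $g$ defines the filter

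$$\hat\mu(y)=\arg\min_{\mu\in\mathbb R^n}\Big\{\tfrac12\|y-\mu\|^2+g(\mu)\Big\}.\tag{1}$$

The $\ell_1$ trend filter of Kim et al. (2009) penalizes the absolute second differences. Gao and Ahmed (2021) studied its mean estimation and its kink detection. They noted that their conditions for the two goals call for different tuning parameters, and left open whether the conflict is real.

Nearly parametric risk bounds for this filter are known (Guntuboyina et al., 2020), but its knots are less reliable. Rojas and Wahlberg (2014a) proved that the fused lasso creates false change points between jumps of equal sign, and they argued heuristically that the same happens for kinks (2014b). Remedies include post-processing the fit (Lin et al., 2016) and modifying the solution path (Mehrizi and Chenouri, 2020). Segmented least squares estimates both the mean and the kinks at rate $n^{-1/2}$ (Feder, 1975), but it is a nonconvex problem.

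Between these approaches lie penalties that are nonconvex but leave (1) convex.

**Definition 1.** A penalty $g:\mathbb R^n\to(-\infty,\infty]$ has *concavity at most $\rho$* if $g+\frac\rho2\|\cdot\|^2$ is proper, convex and lower semicontinuous.

SCAD (Fan and Li, 2001) and MCP (Zhang, 2010) are penalties of this type. Selesnick, Parekh and Bayram (2015) and Malek-Mohammadi, Rojas and Wahlberg (2016) developed such penalties for jumps. Lower bounds for whole classes of convex penalties were given by Bellec (2018) and by Celentano and Montanari (2022). Those bounds concern estimation and prediction error, and do not address the position of knots.

Can a better convex penalty remove the conflict? If not, how much concavity is needed, and what can be done with less? Theorem 2 answers these questions up to constants, for Gaussian noise and separated knots. The table lists some consequences of our results under assumptions (A1) and (A2) of Section 3.

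| Trend | Least order of concavity for the optimal rate for the mean | Least order of concavity for the optimal rates for mean and knots |
|---|---|---|
| Jumps, $k=1$ | $1$ | $1$ |
| Kinks, $k=2$ | $n^{-1/3}$ | $n^{-1/4}$ |
| Splines, $k\ge3$ | $0$ | $0$ |

### 1.2 Notations and preliminaries

- Functions are identified with their values at the design points $t/n$, and $\langle u,v\rangle=n^{-1}\sum_tu_tv_t$. For a matrix $M\succeq0$, $\|v\|_M^2=\langle v,Mv\rangle$.
- $\varepsilon=\sigma/\sqrt n$ and $\xi=\sqrt n\,z$. Thus $y=f^0+\varepsilon\xi$, and $\langle\xi,v\rangle\sim N(0,\|v\|^2)$ for standard normal noise.
- $\mathcal F(b)$ is the class of functions (II) with $J\ge1$, $|c_i|\le1/b$, $b\le|\beta_j|\le1/b$ and $\tau_{j+1}-\tau_j\ge b$, where $\tau_0=0$ and $\tau_{J+1}=1$. The number of knots and their signs are unknown.
- $\mathcal J^0$ is the set of true knots. The knot set of a vector is $\mathcal J(\mu)=\{(t+\lfloor k/2\rfloor)/n:(\Delta^k\mu)_t\ne0\}$, where $\Delta$ is the forward difference.
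- $\mathrm{HD}$ is the Hausdorff distance, taken to be infinite if one set is empty.
- $\mathcal G$ is the set of design points in $[1/4,3/4]$, and $\operatorname{ave}$ denotes an average over $\tau\in\mathcal G$.

Constants, including those in $\lesssim$ and $\asymp$, depend only on $k,b,\sigma$ and the error probability $\alpha$. The sample size is assumed to exceed such a constant. We use three elementary facts.

**(F1)** The coefficients of a polynomial of degree less than $k$ are at most a constant times the norm of its restriction to any subinterval of $[0,1]$ of length at least $b/8$.

**(F2)** If $r_1\ge\dots\ge r_m\ge0$, Abel summation gives $|\sum_i r_iz_i|\le r_1\max_{l\le m}|\sum_{i\le l}z_i|$. For independent standard normal $z_i$, this maximum has second moment at most $4m$, by Doob's inequality.

**(F3)** If $0\preceq S\preceq I$ and $F$ is convex, then $EF(S\xi)\le EF(\xi)$. This is Jensen's inequality, because $\xi$ has the law of $S\xi+(I-S^2)^{1/2}\xi'$ for an independent copy $\xi'$.

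### 1.3 Structure of the paper

Section 2 gives two representations of a filter, one for the lower bounds and one for the upper bounds. Section 3 states the main results. Section 4 treats data-driven tuning, and Section 5 discusses the scope of the results. All proofs are in Section 6.

## 2 Analytical properties of weakly convex trend filters

Throughout, $0\le\rho\le1/2$. The criterion (1) is then strongly convex and has a unique minimizer.

### 2.1 Proximal transformation

Put $Ty=(1-\rho)\hat\mu(y)$ and $\bar Ty=y-Ty$. The lower bounds use only the following standard properties of proximal maps.

**Lemma 1.** *Let $g$ have concavity at most $\rho$.*

*(a) For all $y,y'$, $\langle Ty-Ty',\bar Ty-\bar Ty'\rangle\ge0$. Hence both $U=T$ and $U=\bar T$ are 1-Lipschitz and satisfy*
$$\|Uy-Uy'\|^2\le\langle Uy-Uy',y-y'\rangle.$$

*(b) If $Ty$ and $Ty'$ lie in a subspace orthogonal to $y-y'$, then $T$ is constant on the segment from $y$ to $y'$.*

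### 2.2 Mixture transformation

We now construct the optimal penalties. Let $\ell\le1$ be a positive multiple of $1/n$. Divide the design into consecutive blocks $B_1,B_2,\dots$ with $n\ell\le|B_i|<2n\ell$. Write $\bar v_i$ for the mean of $v$ on $B_i$, $P$ for blockwise averaging, and $s_i=(|B_1|+\dots+|B_i|)/n$. Define a symmetric matrix $L$ by

$$\|v\|_L^2=\sum_i\omega_i(\bar v_{i+1}-\bar v_i)^2+\|v-Pv\|^2,\qquad\omega_i=\frac{s_i(1-s_i)}{2(\bar x_{i+1}-\bar x_i)}.$$

This is a coarse version of the Legendre operator $-\frac12(x(1-x)v')'$. Its weights allow smoothing near a knot without creating knots elsewhere, even at the ends of the series.

For $0<\nu\le1/4$ and $0\le\gamma\le\ell^2/4$, put

$$M=\nu I+\gamma L,\qquad S=I-M,\qquad Q=MS.$$

Call the members of $\mathcal F(b/2)$ *atoms*. For a finitely supported probability measure $\pi$ on atoms, let $f_\pi=\int f\,d\pi$. With $\min\emptyset=\infty$, define

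$$g_0(\mu)=\min\Big\{\tfrac12\int\|f\|_Q^2\,d\pi:\ Sf_\pi=\mu\Big\},\qquad g(\mu)=\frac{g_0((1-\rho)\mu)}{1-\rho}-\frac\rho2\|\mu\|^2.\tag{2}$$

**Lemma 2.** *(a) $0\preceq L\preceq\ell^{-2}I$. Hence $I/2\preceq S\preceq I$ and $M/2\preceq Q\preceq M$.*

*(b) If $v$ is affine with slope $a$ on $B_i$ and its adjacent blocks, then $Lv=a(x-\bar x)$ on $B_i$, where $\bar x$ is the mean of all design points.*

*(c) The penalty (2) has concavity at most $\rho$. Its filter is $\hat\mu=Sf_\pi/(1-\rho)$, where $\pi$ is any minimizer of*

$$\tfrac12\|y-Sf_\pi\|^2+\tfrac12\int\|f\|_Q^2\,d\pi.\tag{3}$$

When $\gamma=0$, problem (3) is equivalent to minimizing $\|y-f_\pi\|^2+\nu\int\|f-f_\pi\|^2d\pi$. This is the $Q$-aggregation criterion of Rigollet (2012) and Dai, Rigollet and Zhang (2012). Convex envelopes involving a quadratic also underlie the $k$-support norm (Argyriou, Foygel and Srebro, 2012) and the quadratic envelope (Carlsson, 2019). The additions here are the operator $L$ and the analysis of the fitted knots.

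## 3 Asymptotic properties

We make two assumptions.

**(A1)** The $z_t$ are independent standard normal variables, and $\sigma>0$ is fixed.

**(A2)** $f^0\in\mathcal F(b)$ for a fixed $b\in(0,1/8]$.

Fix $\alpha\in(0,1/2)$.

**Definition 2.** A triple $(\rho,R,\delta)$ is *attainable* if some penalty of concavity at most $\rho$ satisfies

$$\inf_{f^0\in\mathcal F(b)}P\Big(\|\hat\mu-f^0\|\le R,\ \ \mathrm{HD}(\mathcal J(\hat\mu),\mathcal J^0)\le\delta\Big)\ge1-\alpha.$$

The penalty may depend on $n,k,b,\sigma,\alpha$ and the triple, but not on the data. The value $\delta=\infty$ places no requirement on the knots.

### 3.1 Estimation consistency properties

Define

$$\Lambda=\log\Big(e+\frac1{\rho+\varepsilon}\Big)\ \text{ for }k=1,\qquad\Lambda=\log\Big(e+\frac{\varepsilon^{2/3}}{\rho+\varepsilon}\Big)\ \text{ for }k=2.$$

**Theorem 1.** *Assume (A1), (A2) and $k\in\{1,2\}$. Uniformly in $0\le\rho\le1/2$,*

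$$\inf\{R:(\rho,R,\infty)\text{ is attainable}\}\asymp\varepsilon\sqrt\Lambda.$$

Thus the best squared error of a convex penalty has order $\log n/n$, and $\Lambda$ describes how concavity removes the logarithm.

### 3.2 Kink localization properties

Define

$$\Phi(R,\delta)=\min\left\{\frac\varepsilon{\sqrt\delta},\ \frac{\varepsilon^2}{\min(\delta^k,R\sqrt\delta)}\right\},$$

and consider the following conditions, which involve a constant $C$.

**(B1)** $\delta\ge C\varepsilon^{2/k}$.

**(B2)** $R\ge C\varepsilon\sqrt\Lambda$.

**(B3)** $R+\rho\ge C\,\Phi(R,\delta)$.

Condition (B1) restricts every estimator, and (B2) comes from Theorem 1. Condition (B3) couples the two goals.

**Theorem 2.** *Assume (A1), (A2) and $k\in\{1,2\}$. There are constants $0<C_-<C_+$ such that the following hold for all $0\le\rho\le1/2$ and $0<R,\delta\le1$.*

*(a) If $(\rho,R,\delta)$ is attainable, then (B1)–(B3) hold with $C=C_-$.*

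*(b) If (B1)–(B3) hold with $C=C_+$, then a penalty of the form (2) attains $(\rho,R,\delta)$. Its event of probability at least $1-\alpha$ can be chosen so that, in addition, the $k$th differences of $\hat\mu$ within $b/4$ of each true knot sum to a number with the sign of the true change.*

**Corollary 1.** *Assume (A1), (A2) and $k=2$, and let $\rho_n\in[0,1/2]$.*

*(a) There is a constant $K$ such that $(\rho_n,Kn^{-1/2},\infty)$ is attainable for all large $n$ if and only if $\liminf n^{1/3}\rho_n>0$.*

*(b) There is a constant $K$ such that $(\rho_n,Kn^{-1/2},Kn^{-1/2})$ is attainable for all large $n$ if and only if $\liminf n^{1/4}\rho_n>0$.*

*(c) Fix $a\in(0,1/2]$ and a sufficiently large $K$. Among convex penalties that locate the kinks within $Kn^{-a}$, the least attainable squared error satisfies*

$$R^2\asymp\begin{cases}n^{-1+a/2},&0<a\le2/7,\\ n^{-2+4a},&2/7\le a\le1/3,\\ n^{-1+a},&1/3\le a\le1/2.\end{cases}$$

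The corollary follows by substitution in Theorems 1 and 2. For (c), note that when $\rho=0$, condition (B3) is equivalent up to constants to

$$R\gtrsim\min\{\varepsilon\delta^{-1/2},\ \max(\varepsilon\delta^{-1/4},\varepsilon^2\delta^{-k})\}.$$

For $k=1$, Theorem 1 shows that $R=O(n^{-1/2})$ requires $\liminf\rho_n>0$. Theorem 2 shows that this condition also suffices for $R=O(n^{-1/2})$ together with $\delta=O(1/n)$.

One more degree of smoothness removes the conflict.

**Theorem 3.** *Assume (A1), (A2) and $k\ge3$. For some constant $C$, the triple $(0,C\varepsilon,C\varepsilon)$ is attainable. No estimator of any kind achieves a smaller order for either error, uniformly over $\mathcal F(b)$ with probability $1-\alpha$.*

### 3.3 Additional comments

*Comment 1: The conflict affects every convex penalty.* Gao and Ahmed (2021) aim for a squared error of order $\log n/n$. By Theorem 2, the best Hausdorff error that a convex penalty can combine with this accuracy has order $(\log n)^{-2}$ for kinks. Concavity of order $n^{-1/4}$ improves the two errors to $1/n$ and $n^{-1/2}$, while the criterion stays strongly convex.

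*Comment 2: An informal reading of (B3).* Moving part of a knot by a distance $h$ can gain about $\varepsilon h^{k-1/2}$ from the noise. A penalty can resist this in two ways:

- Global shrinkage and concavity supply $(R+\rho)h^k$.
- A distortion of the fit within $\delta$ of the knot supplies $\kappa h^{k-1}$, where $\kappa$ is its integral.

The error budget gives $\kappa\lesssim R\sqrt\delta$. The distortion must also move with the knot, which limits its useful size to $\delta^k$. Requiring $\varepsilon\sqrt h\lesssim(R+\rho)h+\kappa$ for all $h\ge\delta$ gives (B3).

## 4 Tuning parameter selection

The necessity of (B3) follows from a stronger statement. It needs only one knot of known size, an average over its position, and a small probability of success.

**Proposition 1.** *Assume (A1) and $k\in\{1,2\}$, and let $g$ have concavity at most $\rho\le1/2$. There is a constant $c>0$, independent of $g$, with the following property. Suppose that $R>0$, $0<p\le1$, $1/n\le\delta\le cp^2$ and*

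$$\operatorname{ave}P_{f^0=\phi_\tau}\Big(\|\hat\mu-\phi_\tau\|\le R,\ \ \mathcal J(\hat\mu)\subset[\tau-\delta,\tau+\delta]\Big)\ge p.$$

*Then $R+\rho\ge c\min\{1,p^8\Phi(R,\delta)\}$.*

Suppose that a fit is selected, by any data-dependent rule, from $N$ prespecified penalties of concavity at most $\rho$. Examples are an information criterion or cross-validation over a fixed grid. If the selected fit meets the requirement of Definition 2, then by the union bound one of the penalties has average success probability at least $1/(2N)$. Hence

$$R+\rho\gtrsim\min\{1,N^{-8}\Phi(R,\delta)\}\qquad\text{for }1/n\le\delta\le c/(4N^2).$$

Selection among $n^{o(1)}$ candidates therefore cannot improve the exponents in Corollary 1(b) and (c).

## 5 Discussion

For separated knots in Gaussian noise, Theorems 1–3 describe what a single weakly convex filter can achieve in every degree. Joint linear trends are the only case in which the necessary concavity is positive and yet tends to zero.

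The lower bounds concern the penalized fit itself. They do not apply to refitting, to merging fitted knots, or to weights computed from the same data. Selection from a continuum of tuning parameters is also not covered.

The upper bounds allow a cluster of fitted knots near each true knot, as the Hausdorff distance does. The penalties (2) use $\sigma$ and $b$, and we make no claim that they are fast to compute. A growing number of knots is not treated.

## 6 Technical proofs

**Proof of Lemma 1.** The optimality condition says that $\bar Ty$ is a subgradient of $g+\frac\rho2\|\cdot\|^2$ at $\hat\mu(y)$. Monotonicity of the subdifferential gives (a).

In (b), part (a) gives $Ty=Ty'=:a$. For $y_s=(1-s)y+sy'$, the quantity $\|Ty_s-a\|^2$ is bounded by both $\langle Ty_s-a,y_s-y\rangle$ and $\langle Ty_s-a,y_s-y'\rangle$. The average of these bounds with weights $1-s$ and $s$ is zero. $\square$

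**Proof of Lemma 2.** Part (a) follows from $\omega_i\le1/(8\ell)$ and $\ell\sum_i\bar v_i^2\le\|Pv\|^2$.

On $B_i$, omitting terms for absent blocks,

$$Lv=\frac{\omega_{i-1}(\bar v_i-\bar v_{i-1})-\omega_i(\bar v_{i+1}-\bar v_i)}{s_i-s_{i-1}}+v-\bar v_i.\tag{4}$$

In case (b), the fraction equals $a(s_i+s_{i-1}-1)/2=a(\bar x_i-\bar x)$, and $v-\bar v_i=a(x-\bar x_i)$. This proves (b).

The atoms form a compact subset of $\mathbb R^n$. The function $g_0$ is the lower boundary of the convex hull of the compact set $\{(Sf,\frac12\|f\|_Q^2)\}$, so it is proper, convex and lower semicontinuous. Finally, $1-\rho$ times the criterion (1) equals $\frac12\|y-(1-\rho)\mu\|^2+g_0((1-\rho)\mu)$ plus a term free of $\mu$. This proves (c). $\square$

**Two bounds valid for every estimator.** If the success events in Definition 2 are disjoint for two signals, then their laws have total variation distance at least $1-2\alpha$. The signals are therefore at distance $\gtrsim\varepsilon$. Let $\tau=\min\mathcal G$, and apply this to the pairs $(\phi_\tau,\phi_\tau+3R)$ and $(\phi_\tau,\phi_{\tau+3\delta})$. We obtain

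$$R\gtrsim\varepsilon,\qquad\delta\gtrsim\varepsilon^2\ \ (k=1),\qquad\delta\gtrsim\varepsilon\ \ (k\ge2).\tag{5}$$

The respective bounds are trivial if $R>1$ or $\delta>1/8$.

### Proof of Theorem 1

The upper bound is Theorem 2(b) with $\delta=1$, because $\Phi(R,1)\le\varepsilon$. We prove the lower bound. Put

$$d_0=\lceil n\varepsilon^{2/(2k-1)}\rceil/n\asymp\varepsilon^{2/(2k-1)}.$$

For a design point $\tau\in[1/8,7/8]$, let $y_\tau=\phi_\tau+\varepsilon\xi$ and $e_\tau=\hat\mu(y_\tau)-\phi_\tau$. The variable $\|e_\tau\|$ is $2\varepsilon$-Lipschitz in $\xi$, so its variance is at most $4\varepsilon^2$ by the Gaussian Poincaré inequality. It is at most $R$ with probability at least $1/2$. By (5), $E\|e_\tau\|^2\lesssim R^2$.

Take any vectors $y,D$ and a unit vector $v$, and put $s=\langle\bar T(y+D)-\bar Ty,D\rangle$. Lemma 1(a) gives $\|\bar T(y+D)-\bar Ty\|\le\sqrt s$. Applied to the points $y+\varepsilon v$ and $y+D$, it also gives

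$$\langle\bar T(y+\varepsilon v)-\bar T(y+D),D\rangle\le\varepsilon\|\bar T(y+\varepsilon v)-\bar T(y+D)\|\le\varepsilon(\varepsilon+\sqrt s).$$

Adding $s$, we obtain

$$\langle\bar T(y+\varepsilon v)-\bar Ty,D\rangle\le2s+2\varepsilon^2.\tag{6}$$

Let $h\le1/8$ be a positive multiple of $1/n$. Define

$$D_\tau=\phi_{\tau+h}-\phi_\tau,\qquad t_\tau=D_\tau-D_{\tau-h},\qquad v_{\tau,h}=t_\tau/\|t_\tau\|,\qquad m_{\tau,h}=\big(E\langle e_\tau,v_{\tau,h}\rangle^2\big)^{1/2}.$$

Then $\|D_\tau\|^2\le h^k$ and $\|t_\tau\|\asymp h^{k-1/2}$. Since $E\bar Ty_\tau=\rho\phi_\tau-(1-\rho)Ee_\tau$,

$$s_\tau:=E\langle\bar Ty_{\tau+h}-\bar Ty_\tau,D_\tau\rangle=\rho\|D_\tau\|^2-(1-\rho)\langle Ee_{\tau+h}-Ee_\tau,D_\tau\rangle.$$

Sum by parts over $\mathcal G$. The interior terms are $(1-\rho)\langle Ee_\tau,t_\tau\rangle$, and there are $O(nh)$ boundary terms of size $O(Rh^{k/2})$. Since $k\le2$,

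$$\operatorname{ave}(s_\tau+s_{\tau-h})\lesssim(\rho+R)h^k+h^{k-1/2}\operatorname{ave}m_{\tau,h}.\tag{7}$$

Now apply (6) at $y_\tau$ with $v=v_{\tau,h}$, once for $D=D_\tau$ and once for $D=-D_{\tau-h}$. Adding and taking expectations gives

$$\|t_\tau\|\,\Big(\varepsilon-E\langle T(y_\tau+\varepsilon v)-Ty_\tau,v\rangle\Big)\le2(s_\tau+s_{\tau-h})+4\varepsilon^2.$$

The expectation on the left is the covariance of $\langle Ty_\tau,v\rangle$ with $\exp(\langle\xi,v\rangle-1/2)$. By Cauchy–Schwarz it is at most $2m_{\tau,h}$; this is the Hammersley–Chapman–Robbins argument. Together with (7),

$$\varepsilon\lesssim\operatorname{ave}m_{\tau,h}+(\rho+R)\sqrt h+\varepsilon^2h^{1/2-k}.$$

Let $\mathcal H$ consist of the values $h=2^id_0$ in $[C_1d_0,\ C_1^{-1}\varepsilon^2/(\rho+\varepsilon)^2]$, where $C_1\ge8$ is a large constant. For these values, the terms $\rho\sqrt h$ and $\varepsilon^2h^{1/2-k}$ are absorbed on the left. Thus

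$$\varepsilon^2\lesssim\operatorname{ave}m_{\tau,h}^2+R^2h\qquad(h\in\mathcal H).$$

The vector $v_{\tau,h}$ is supported within $h$ of $\tau$, and its entries are $O(h^{-1/2})$. Hence $|\langle v_{\tau,h},v_{\tau,h'}\rangle|\lesssim(h/h')^{1/2}$ for $h\le h'$. The Gram matrix indexed by $\mathcal H$ has bounded absolute row sums, so $\sum_hm_{\tau,h}^2\lesssim E\|e_\tau\|^2\lesssim R^2$.

Summing over $\mathcal H$ gives $|\mathcal H|\varepsilon^2\lesssim R^2$. Since $\Lambda\lesssim1+|\mathcal H|$, the result follows from (5). $\square$

### Proof of Proposition 1

Put

$$\nu=R+\rho,\qquad\kappa=\min(\delta^k,R\sqrt\delta),\qquad h=8\max(\delta,\kappa/\nu).$$

We may assume that $\nu$ is below a small constant. For small $c$ we have $h\le8\sqrt\delta\le p/48$.

Call $[\tau-\delta,\tau+\delta]$ the *window* of $\tau$. Let $V_\tau$ be the space of vectors that are polynomials of degree less than $k$ on each side of this window. Define

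$$\mathcal A_\tau=\{\zeta:\ \hat\mu(\phi_\tau+\varepsilon\zeta)\in V_\tau,\ \ \|\hat\mu(\phi_\tau+\varepsilon\zeta)-\phi_\tau\|\le R\}.$$

By assumption, $\operatorname{ave}P(\xi\in\mathcal A_\tau)\ge p$.

*Step 1: a perturbation that the filter ignores.* Given $\mu$, fit a polynomial of degree less than $k$ by least squares on $[7/8,1]$, and another on $(\tau+h/4,\tau+3h/4]$. Let $\lambda_\tau(\mu)$ be the coefficient of $x^{k-1}$ in the first fit minus that in the second. This linear functional vanishes on $V_\tau$ and has norm $O(h^{1/2-k})$. Let $w_\tau$ be its representing vector, scaled to unit length.

By Lemma 1(b), the set $\mathcal A_\tau$ meets each line parallel to $w_\tau$ in an interval, and $T(\phi_\tau+\varepsilon\,\cdot)$ is constant on that interval. Conditioning on the line gives

$$P(\xi\in\mathcal A_\tau,\ \xi+pw_\tau\notin\mathcal A_\tau)\le p/\sqrt{2\pi}\le p/2.$$

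Hence there is one vector $\zeta$ such that both $\zeta$ and $\zeta+pw_\tau$ lie in $\mathcal A_\tau$ for at least $p|\mathcal G|/2\ge pn/6$ points $\tau\in\mathcal G$. Fix this $\zeta$ and call these points *stable*.

For stable $\tau$, put $a_\tau=T(\phi_\tau+\varepsilon\zeta)$ and $e_\tau=a_\tau-\phi_\tau\in V_\tau$. Let $q_\tau$ be the norm of $e_\tau$ restricted to the window. Since $e_\tau=(1-\rho)(\hat\mu-\phi_\tau)-\rho\phi_\tau$, fact (F1) gives

$$\|e_\tau\|\le\nu,\qquad|e_\tau|\lesssim\nu\ \text{ outside the window},\qquad q_\tau\lesssim R+\nu\sqrt\delta.\tag{8}$$

*Step 2: chains of stable points.* Take stable points $\tau_0<\dots<\tau_m$ with gaps $h_i=\tau_i-\tau_{i-1}\ge8\delta$, and abbreviate the subscript $\tau_i$ to $i$. Put

$$x_i=\|e_i-e_{i-1}\|,\qquad b_i=-\langle e_i-e_{i-1},\phi_i-\phi_{i-1}\rangle.$$

Lemma 1(a) gives $x_i^2\le b_i$.

The fit at $\tau_{i-1}$ is unchanged when $\zeta$ is replaced by $\zeta+pw_{i-1}$. Using that data vector instead, together with $w_{i-1}\perp a_{i-1}$, gives

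$$x_i^2+\varepsilon p\langle w_{i-1},a_i\rangle\le b_i.$$

If $h_i\ge h$, the two intervals defining $\lambda_{i-1}$ lie on opposite sides of the window of $\tau_i$. Then $\lambda_{i-1}(a_i)=1+O(\nu)\ge1/2$, and so

$$b_i\gtrsim\varepsilon p\,h^{k-1/2}\qquad\text{if }h_i\ge h.\tag{9}$$

Let $U_i=h_i^{1-k}(\phi_i-\phi_{i-1})$. Then $\|U_i\|\le1$. The difference $U_{i+1}-U_i$ is bounded by $1$ and supported in $(\tau_{i-1},\tau_{i+1}]$. Summation by parts and (8) yield

$$\sum_{i=1}^mh_i^{1-k}b_i\le2\nu+\sum_{i=1}^{m-1}\langle e_i,U_{i+1}-U_i\rangle\lesssim\nu+\sqrt\delta\sum_{i=1}^mq_i.\tag{10}$$

For $8\delta\le h'\le p/48$, greedy selection from any half of the stable points gives a chain with gaps at least $h'$ and $p/(48h')\le m\le1/h'$. Let $q$ be a median of $q_\tau$ over the stable points.

*Step 3: a fine chain bounds the distortion.* Take $h'=8\delta$ and use points with $q_\tau\ge q$. On the window of $\tau_i$ we have $|e_{i-1}|\lesssim\nu$, so $q_i\le x_i+O(\nu\sqrt\delta)$.

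Put $X=\sum x_i$. Since $\sum h_i^{k-1}\le\delta^{k-2}$, Cauchy–Schwarz and (10) give

$$X^2\le\delta^{k-2}\sum h_i^{1-k}x_i^2\lesssim\delta^{k-2}(\nu+\sqrt\delta\,X).$$

It follows that $X\lesssim\delta^{k-3/2}+\nu\delta^{-1/2}$. The same bound holds for $mq\le\sum q_i$. Dividing by $m\gtrsim p/\delta$ and combining with the last bound in (8), we obtain

$$q\sqrt\delta\lesssim(\kappa+\nu\delta)/p\lesssim\nu h/p.\tag{11}$$

*Step 4: a coarse chain gives the bound.* Take $h'=h$ and use points with $q_\tau\le q$. Since $\sum h_i\le1$, we have $\sum h_i^{1-k}\ge m^k$. By (9)–(11),

$$\varepsilon p\,h^{k-1/2}(p/h)^k\lesssim\nu+q\sqrt\delta/h\lesssim\nu/p.$$

Thus $p^4\varepsilon\lesssim\nu\sqrt h\lesssim\max(\nu\sqrt\delta,\sqrt{\nu\kappa})$. This implies $\nu\gtrsim p^8\min(\varepsilon/\sqrt\delta,\varepsilon^2/\kappa)=p^8\Phi(R,\delta)$. $\square$

### Proof of Theorem 2(a)

Condition (B1) is contained in (5), and (B2) is the lower bound of Theorem 1. By (B1), $\Phi\lesssim1$ and $\delta'=\max(\delta,1/n)\asymp\delta$.

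If $\delta'\le c/4$, Proposition 1 with $p=1/2$ and radius $\delta'$ gives (B3). Otherwise $\Phi\lesssim\varepsilon\lesssim R$, and (B3) holds again. $\square$

### Proof of Theorem 2(b)

We solve (3) over atoms whose knots are near the true ones, and then verify global optimality. This follows the primal–dual witness strategy of Wainwright (2009).

Replacing $\rho$ by $\rho/4$ changes the conditions only by constants, so assume $\rho\le1/8$. Let $A$ be a large constant and put $\eta=A^{-1/4}$. Implied constants below do not depend on $A$. In (2), choose

$$R'=\frac RA,\qquad\ell=\frac{\lfloor n\delta/A\rfloor}n,\qquad\nu=\rho+R',\qquad\kappa=\min\Big(\frac{\ell^k}4,R'\sqrt\ell\Big),\qquad\gamma=\kappa\ell^{2-k}.$$

For large $A$ we have $16\ell\le b/8$ and $\gamma\le\kappa\le\nu\le1/4$. If $C_+$ is sufficiently large in terms of $A$, conditions (B1)–(B3) give

$$\varepsilon\le\frac{\ell^{k/2}}A,\qquad\varepsilon\sqrt\Lambda\le\frac{R'}A,\qquad\min\Big(\frac\varepsilon{\nu\sqrt\ell},\frac\varepsilon{\sqrt{\nu\kappa}}\Big)\le\frac1A.\tag{12}$$

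Write $H(d)=\nu d^k+\kappa d^{k-1}$ and $W=H(\ell)$.

*Step 1: geometry of the atoms.* Denote the true parameters by $\tau_j^0,\beta_j^0$. For an atom $f$, put $u=f-f^0$. Call $f$ *matched* if it has the same number of knots and the same signs as $f^0$, and

$$d(f):=\max_j|\tau_j-\tau_j^0|\le b/8.$$

Call it *near* if, in addition, $d(f)\le8\ell$.

There is a constant $c_0>0$ such that $\|u\|\le c_0$ implies that $f$ is matched. To see this, suppose a knot of either function has no knot of the other within $b/8$. The leading coefficient of $u$ then changes there by at least $b/2$, and (F1) bounds $\|u\|$ below. Otherwise the knots pair off, and (F1) gives $|\beta_j-\beta_j^0|\lesssim\|u\|$, so the signs agree.

Let $\mathcal T$ be the space of piecewise polynomials of degree less than $k$ on the true segments, with jumps allowed. Write $[v]_j$ for the jump of $v\in\mathcal T$ at $\tau_j^0$. A matched atom has the decomposition

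$$u=v+r,\qquad v\in\mathcal T,\qquad r=\sum_j\beta_j\psi_{j,\tau_j},\qquad\psi_{j,\tau}=(x-\tau)^{k-1}\big(1\{x>\tau\}-1\{x>\tau_j^0\}\big).$$

The remainder $r$ vanishes farther than $b/8$ from the true knots. By (F1), the coefficients of $v$ are $O(\|u\|)$. The same holds for mixtures of matched atoms.

Decrease $c_0$ so that the leading coefficients of $v$ are at most $b/4$ in absolute value when $\|u\|\le c_0$. In that case, the leading coefficient of $u$ between $\tau_j$ and $\tau_j^0$ is at least $b/4$ in absolute value. We claim that, with $d=d(f)$,

$$\|u\|^2\gtrsim d^k\qquad\text{if }f\text{ is matched and }d\ge1/n,\tag{13}$$

$$\|u\|_M^2\gtrsim\nu\|u\|^2+H(d)\qquad\text{if }\|u\|\le c_0\text{ and }d>8\ell.\tag{14}$$

For $k=2$, (13) follows from $[v]_j=\beta_j(\tau_j^0-\tau_j)$. For $k=1$, it is trivial if $\|u\|>c_0$; otherwise $|u|\ge b/4$ on an interval of length $d$.

For (14), note that $\omega_i\asymp1/\ell$ near the knots. If $k=2$, the interval of length $d$ contains $\gtrsim d/\ell$ pairs of adjacent blocks, each contributing $\gtrsim\ell$ to $\|u\|_L^2$. If $k=1$, then $u$ has a jump of size at least $b$ at $\tau_j^0$ and no other within $8\ell$, so some adjacent block means differ by at least $b/2$. In both cases $\gamma\|u\|_L^2\gtrsim\kappa d^{k-1}$. With (13), this proves (14).

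On $\mathcal T$ we use the norm

$$|v|_*^2=\nu\|v\|^2+\frac\gamma\ell\sum_j[v]_j^2.$$

Adjacent block means of $v$ differ by $O(\ell\|v\|)$, plus at most $|[v]_j|$ for the boundedly many pairs next to $\tau_j^0$. Hence

$$\|v\|_M\lesssim|v|_*\lesssim\sqrt W\,\ell^{-k/2}\|v\|.\tag{15}$$

*Step 2: the noise.* Put $Z=S\xi$ and

$$X(d)=\max_j\ \sup_{|\tau-\tau_j^0|\le\min(d,b/8)}|\langle Z,\psi_{j,\tau}\rangle|.$$

By (F2) and (F3), $EX(d)\lesssim d^{k-1/2}$ for $d\ge1/n$.

Let $d_0$ be as in the proof of Theorem 1, and let $d_1=K\max(d_0,\varepsilon^2/\nu^2)$, where $K\ge1$ is a constant fixed in Step 3. For each true knot and each of its two sides, form the convex cone generated by the $\psi_{j,\tau}$ on that side with $d_0\le|\tau-\tau_j^0|\le\min(d_1,b/8)$. With probability at least $1-\alpha$, all of the following hold.

- **(N1)** $|\langle Z,v\rangle|\lesssim\|v\|$ for all $v\in\mathcal T$, and $|\langle Z,u\rangle|\lesssim1$ for all atoms.
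- **(N2)** $X(8\ell)\lesssim\ell^{k-1/2}$ and $X(d_0)\lesssim\varepsilon$.
- **(N3)** $\varepsilon X(d)\lesssim H(d)/A$ for all $d\ge\ell$.
- **(N4)** $\varepsilon X(d)\lesssim K^{-1/2}\nu d^k$ for all $d\ge d_1$, with an implied constant independent of $K$.
- **(N5)** $|\langle Z,r\rangle|\lesssim\sqrt\Lambda\,\|r\|$ for every $r$ in any of the cones.

By Markov's inequality, it is enough to bound the expectations of the corresponding suprema. By (F3), we may replace $Z$ with $\xi$.

Statement (N1) follows from the bounded dimension of $\mathcal T$ and from (F2). Statement (N2) follows from the bound on $EX(d)$. For (N3), sum over $d=2^i\ell$ and use (12):

$$\sum_d\frac{\varepsilon\,EX(2d)}{H(d)}\lesssim\sum_d\frac{\varepsilon\sqrt d}{\nu d+\kappa}\lesssim\min\Big(\frac\varepsilon{\nu\sqrt\ell},\frac\varepsilon{\sqrt{\nu\kappa}}\Big)\le\frac1A.$$

The analogous sum for (N4) is $O(\varepsilon/(\nu\sqrt{d_1}))=O(K^{-1/2})$.

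For (N5), list the design points on the given side in order of distance from the knot. Up to sign, a member of the cone satisfies $r_1\ge r_2\ge\dots\ge0$. It is a polynomial on the first $m_0=nd_0$ points and vanishes after the first $nd_1+1$. The first $m_0$ coordinates therefore lie in a space of dimension at most $k$. For $m=2^im_0$, (F2) gives

$$\Big|\sum_{m<l\le2m}r_lz_l\Big|\le\sqrt m\,r_mY_m,\qquad EY_m^2\le4,$$

where $Y_m$ does not depend on $r$. Also $mr_m^2\le2\sum_{m/2<l\le m}r_l^2$, and these index ranges are disjoint. By Cauchy–Schwarz, the expected squared supremum in (N5) is $O(1+\log(d_1/d_0))$. This is $O(\Lambda)$, because $\nu\ge\rho+\varepsilon$.

From now on we work on this event.

*Step 3: the restricted solution.* Let $\pi$ minimize (3) among measures on near atoms. It exists by compactness. Let $\bar u,\bar v,\bar r$ be the $\pi$-averages of $u,v,r$, so that $\|\bar v\|+\|\bar r\|\lesssim\|\bar u\|$. Define

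$$G=S^2\bar u-\varepsilon Z,\qquad\Theta(f)=\langle G,u\rangle+\tfrac12\|u\|_Q^2,\qquad\Theta^*=\int\Theta\,d\pi.$$

We have $y-Sf_\pi=Mf^0+\varepsilon\xi-S\bar u$ and $Q=MS$. It follows that the derivative of (3) from $\pi$ towards the point mass at $f$ is $\Theta(f)-\Theta^*$. Therefore

$$\Theta(f)\ge\Theta^*\ \text{ for every near atom},\qquad\Theta^*\le\Theta(f^0)=0.\tag{16}$$

The second inequality and Lemma 2(a) give

$$\tfrac14\|\bar u\|^2+\tfrac\nu4\int\|u\|^2d\pi\le\varepsilon\langle Z,\bar v\rangle+\varepsilon\langle Z,\bar r\rangle.\tag{17}$$

By (N1) and (N2), the right side is $O(\varepsilon\|\bar u\|+\varepsilon\ell^{k-1/2})$.

For a second bound, split the terms of $\bar r$ according to the shift $|\tau_j-\tau_j^0|$.

- Shifts below $d_0$ contribute $O(\varepsilon^2)$ to (17), by (N2).
- Shifts above $d_1$ contribute $O(K^{-1/2}\nu\int\|u\|^2d\pi)$, by (N4) and (13). We fix $K$ so that this is absorbed on the left.
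- The remaining shifts give, on each side of each knot, a member of the cone up to sign. Terms on the same side have the same sign, so this member is bounded pointwise by $|\bar r|$. By (N5), these shifts contribute $O(\varepsilon\sqrt\Lambda\,\|\bar u\|)$.

The two bounds together give

$$\|\bar u\|\lesssim\min\big\{\varepsilon\sqrt\Lambda,\ \ \varepsilon+(\varepsilon\ell^{k-1/2})^{1/2}\big\}.$$

Using (12), we deduce

$$\|\bar u\|\lesssim R'/A\le\nu/A,\qquad\|\bar u\|\lesssim\eta^2\ell^{k/2},\qquad\sqrt\ell\,\|\bar u\|\lesssim\eta^2(\nu\ell+\kappa).\tag{18}$$

The last inequality follows from the first when $\kappa=R'\sqrt\ell$. When $\kappa=\ell^k/4$, it follows from $\sqrt\ell\,\|\bar u\|\lesssim\varepsilon\sqrt\ell+(\varepsilon\sqrt\ell\,\kappa)^{1/2}$ and $\varepsilon\sqrt\ell\le(\nu\ell+\kappa)/A$.

*Step 4: the gradient is small.* By Lemma 2(b), $S^2\bar u$ is a polynomial on each true segment, outside the $16\ell$-neighbourhoods of the knots. By (F1), it is $O(\|\bar u\|)$ there.

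Suppose $f$ is matched and $d\ge\max(d(f),\ell)$. Then $r$ is $O(d^{k-1})$ and is supported within $d$ of the knots. By (18) and (N3),

$$|\langle G,r\rangle|\lesssim\|\bar u\|(\sqrt\ell+d)d^{k-1}+\varepsilon X(d)\lesssim\eta^2H(d).\tag{19}$$

Next let $\Gamma=\sup\{\langle G,v\rangle:v\in\mathcal T,\ |v|_*\le1\}$. Choose $v\in\mathcal T$ with $|v|_*=\eta\sqrt W$ and $\langle G,v\rangle=-\Gamma\eta\sqrt W$. Since $W\le2\nu$, we have $\|v\|\lesssim\eta$. For large $A$, this $v$ is the $\mathcal T$-part of a near atom $f$, as follows.

For $k=1$, take $f=f^0+v$, so that $r=0$.

For $k=2$, we have $(\nu+\kappa/\ell)[v]_j^2\lesssim|v|_*^2=\eta^2\ell^2(\nu+\kappa/\ell)$, so the jumps of $v$ are $O(\eta\ell)$. Extend the affine pieces of $f^0+v$ until they meet. This moves the knots by $O(\eta\ell)$ and gives a near atom. Its remainder satisfies $\|r\|_M^2\lesssim(\nu+\gamma\ell^{-2})\eta^2\ell^3\lesssim\eta^2W$.

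In both cases, (15) and (19) give

$$\Theta(f)\le-\Gamma\eta\sqrt W+O(\eta^2W).$$

On the other hand, (15), (18) and (19) give

$$\Theta^*\ge\langle G,\bar v\rangle+\langle G,\bar r\rangle\ge-O(\Gamma\eta^2\sqrt W)-O(\eta^2W).$$

Comparing these through (16), we find that for large $A$,

$$\Gamma\lesssim\eta\sqrt W.\tag{20}$$

*Step 5: global optimality.* Let $f$ be an atom that is not near. We show that $\Theta(f)>0$ when $A$ is large.

If $\|u\|>c_0$, then $\frac12\|u\|_Q^2\ge\nu c_0^2/4$. By (N1), (12) and (18), $|\langle G,u\rangle|\lesssim\|\bar u\|+\varepsilon\lesssim\nu/A$. Hence $\Theta(f)>0$.

Otherwise $f$ is matched and $d=d(f)>8\ell$. Put $\mathcal E=\nu\|u\|^2+H(d)\ge W$. For $k=1$ we have $|v|_*^2\lesssim\mathcal E$. For $k=2$ we have $|v|_*^2\lesssim\mathcal E+\kappa d^2/\ell$, and

$$W\kappa d^2/\ell=(\kappa d)(\nu\ell+\kappa)d\le\mathcal E^2.$$

Thus $\sqrt W\,|v|_*\lesssim\mathcal E$ in both cases. By (19) and (20), $|\langle G,u\rangle|\lesssim\eta\mathcal E$. By (14), $\|u\|_Q^2\gtrsim\mathcal E$. Again $\Theta(f)>0$.

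Together with (16), this shows that $\Theta(f)\ge\Theta^*$ for every atom. Since (3) is convex in $\pi$, the restricted solution is a global minimizer. By Lemma 2(c), $\hat\mu=Sf_\pi/(1-\rho)$.

*Step 6: the two errors.* By (4), $Lf^0$ is $O(\ell^{k-3})$ on boundedly many blocks and $O(1)$ elsewhere. Hence $\gamma\|Lf^0\|\lesssim\kappa/\sqrt\ell\le R'$. The identity

$$(1-\rho)(\hat\mu-f^0)=S\bar u-R'f^0-\gamma Lf^0$$

then gives $\|\hat\mu-f^0\|\lesssim R/A$. For large $A$, the error is at most $R$.

By Lemma 2(b), $Sf_\pi$ is a polynomial on each true segment outside the $12\ell$-neighbourhoods of the knots. Across the $j$th neighbourhood, its leading coefficient changes by

$$\big(1-\nu-(k-1)\gamma\big)\int\beta_j\,d\pi.$$

This is nonzero and has the sign of $\beta_j^0$. Therefore $\mathrm{HD}(\mathcal J(\hat\mu),\mathcal J^0)\le13\ell\le\delta$. The sign assertion follows because the $k$th differences telescope to a positive multiple of this change. $\square$

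### Proof of Theorem 3

The lower bounds are in (5). For the upper bound, use (2) with $\rho=\gamma=0$ and $\nu=A\varepsilon$, where $A$ is a large constant. No blocks are needed. Put $\ell=A\varepsilon$ and $\eta=A^{-1/2}$, and take $n$ so large that $A^2\varepsilon\le1$.

Define matched atoms as before, and call a matched atom near if $d(f)\le\ell$. The argument of Step 1 still shows that unmatched atoms have $\|u\|>c_0$.

Let dots denote derivatives in the knot position. Let $\mathcal T$ now be spanned by the polynomials of degree less than $k$ and by all $\phi_{\tau_j^0}$ and $\dot\phi_{\tau_j^0}$. For a matched atom, Taylor's formula gives $u=v+r$ with $v\in\mathcal T$ and

$$r=\sum_j\beta_j\int_{\tau_j^0}^{\tau_j}(\tau_j-s)\ddot\phi_s\,ds.$$

Each $\ddot\phi_s$ is bounded, nonnegative and monotone in $x$. By (F2), with probability at least $1-\alpha$, statement (N1) holds and every matched atom satisfies $\|r\|+|\langle Z,r\rangle|\lesssim d(f)^2$.

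The polynomial pieces of $u$ on adjacent true segments differ by $\beta_j(x-\tau_j)^{k-1}-\beta_j^0(x-\tau_j^0)^{k-1}$. In this difference, the coefficient of $(x-\tau_j^0)^{k-2}$ is $(k-1)\beta_j(\tau_j^0-\tau_j)$. By (F1), $d(f)\lesssim\|u\|$, and hence $\|v\|\lesssim\|u\|$.

Define $\pi$, $G$ and $\Theta$ as in Step 3. Inequality (17) gives $\|\bar u\|^2\lesssim\varepsilon(\|\bar u\|+\ell^2)$. Since $\ell^2\le\varepsilon$, we obtain $\|\bar u\|+\|\bar v\|\lesssim\varepsilon$. Consequently, every matched atom satisfies

$$|\langle G,r\rangle|\lesssim\varepsilon\,d(f)^2=\eta^2\nu\,d(f)^2.$$

Let $\Gamma$ be the norm of the projection of $G$ onto $\mathcal T$. Every $v\in\mathcal T$ with $\|v\|=\eta\ell$ has coefficients $O(\eta\ell)$, so it is the $\mathcal T$-part of a near atom. Choose such a $v$ opposite to the projection of $G$. Then (16) gives

$$\Gamma\big(\eta\ell-O(\varepsilon)\big)\lesssim\eta^2\nu\ell^2.$$

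Since $\eta\ell=\sqrt A\,\varepsilon$, it follows that $\Gamma\lesssim\eta\nu\ell$.

A matched atom that is not near has $\ell<d(f)\lesssim\|u\|$, so $|\langle G,u\rangle|\lesssim\eta\nu\|u\|^2$. An unmatched atom has $\|u\|>c_0$ and $|\langle G,u\rangle|\lesssim\nu/A$. In both cases $\Theta(f)>0$ for large $A$, so $\pi$ is globally optimal.

Thus $\hat\mu=(1-\nu)f_\pi$, and its error is $O(A\varepsilon)$. All its knots lie within $\ell+k/n=O(A\varepsilon)$ of the true knots. Its leading coefficient changes across each of these neighbourhoods, so each contains a fitted knot. $\square$
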